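# Robust Learning of Polynomial Classifiers: Polynomial Time up to Degree Four, Conditional Hardness from Degree Six

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time needed to learn a polynomial classifier that withstands $\ell_q$ perturbations, for fixed $2\le q\le\infty$. The distribution on $\mathbb R^d$ is arbitrary, except that some polynomial of degree $p$ has the correct sign within distance $\gamma$ of every example. For $p\le4$ we give a polynomial-time learner that is robust at radius $c\gamma$, where $c>0$ is an absolute constant. Its classifier is the sign of the value of a zero-sum game. For $p\ge6$ we show that no polynomial-time learner reaches even radius $\gamma/d^{1/100}$, whatever efficient classifier it outputs. This lower bound assumes the planted clique conjecture for 5-uniform hypergraphs, against polynomial-size circuits. Degree five remains open.

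## 1 Introduction

When can a polynomial classifier be learned both robustly and in polynomial time? Each requirement alone is understood. For a fixed degree $p$, linear programming over the monomials learns in polynomial time. With unlimited time, $O(d^p/\varepsilon)$ examples suffice for robust error $\varepsilon$ at constant confidence [10, 15]. We ask whether the two requirements can be met together while keeping a constant fraction of the robustness radius. Subject to one complexity conjecture, we answer this for every degree except five.

**Inflated decision boundaries.** Watkins and Phillips [20] describe a robustly classified point as a correctly labeled point outside the Minkowski sum of the decision boundary and a ball. They observe that lifting to monomials destroys the distance to the boundary. They therefore test membership in this inflated set with the existential theory of the reals, using $p^{O(d)}$ operations.

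A high cost is to be expected. Maximizing a cubic over a Euclidean ball is NP-hard [11], and known approximation algorithms for cubic optimization lose a power of $d$ (see, e.g., [13]). The efficient robust learners of Awasthi, Dutta and Vijayaraghavan [2] work by finding adversarial examples against the current hypothesis, and they stop at degree two. For quadratics under $\ell_\infty$ perturbations they lose a factor $O(\sqrt{\log d})$ in the radius. Higher degrees were left open.

This suggests that tractability ends between degrees two and three. In fact it extends further, because a learner need not locate the weak points of its polynomial. It can correct for them when it makes a prediction.

**Results and techniques.** Precise definitions are in Section 2.

**Theorem 1** *Fix $q\in[2,\infty]$, rational or infinite. Consider distributions on $\mathbb R^d\times\{-1,1\}$ for which some polynomial of degree at most $p$ has the correct sign within $\ell_q$ distance $\gamma$ of every example.*

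*(a) For $p\le4$, there is a polynomial-time learner whose classifier has robust error at most $\varepsilon$ at radius $2^{-17}\gamma$, with high probability.*

*(b) For each $p\ge6$, under the hypergraph planted clique conjecture of Section 2.3, no polynomial-time learner achieves robust error $0.4$ at radius $\gamma/d^{1/100}$ with probability $0.9$. This covers learners that output arbitrary polynomial-time classifiers.*

To our knowledge, (a) is the first efficient dimension-independent guarantee beyond degree two, and under $\ell_\infty$ it is new for quadratics too. We know of no earlier hardness result for robustly learning fixed-degree polynomials from noiseless examples that allows arbitrary output classifiers.

For (a), we view a quartic as a symmetric function of two points that is quadratic in each. Two players choose first and second moments near the input, and this function is their payoff. The game is solvable by convex programming. A short test on a training example either gives one player a strategy that wins at every nearby input, or gives a cutting plane.

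For (b), we construct a quintic that appears robustly positive at one point and robustly negative at another point very close by. A minimax argument shows that any efficient robust learner would expose this deception.

## 2 Background, Definitions, and Prior Work

Throughout, $\|\cdot\|$ is the $\ell_q$ norm and $B_r(x)$ is its closed ball of radius $r$ about $x$.

**Polynomials.** Write $f_j$ for the homogeneous part of $f$ of degree $j$, and $F_j$ for the symmetric multilinear form with $F_j(v,\dots,v)=f_j(v)$. The polarization inequality states that

$$|F_j(v_1,\dots,v_j)|\le \frac{j^j}{j!}\,\max_{\|v\|\le1}|f_j(v)|\,\prod_i\|v_i\|. \tag{1}$$

A polynomial $g$ of degree at most four has a unique *blossom* [19]. This is a symmetric function $\beta(u_1,u_2,u_3,u_4)$, affine in each argument, with $\beta(u,u,u,u)=g(u)$.

### 2.1 Efficient Robust Learning

As in [20], a labeled point $(x,y)$ is *$r$-safe* for a classifier $h$ if $h=y$ throughout $B_r(x)$. The *$r$-error* of $h$ on a distribution $\mu$ is the probability that an example is not $r$-safe. Our classifiers are deterministic polynomial-time algorithms on rational inputs, so safety refers to the rational points of the ball.

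Call $\mu$ *$(p,\gamma)$-separable* if some polynomial $f$ of degree at most $p$ satisfies $yf>0$ on $B_\gamma(x)$ for all $(x,y)$ in its support. We assume that $\gamma$ and the coordinates of the examples are rationals of at most $L$ bits. The coefficients of $f$ are unrestricted.

An *efficient learner for degree $p$ with loss $\alpha$* receives $d,L,\gamma,\varepsilon,\eta$ and independent examples from any $(p,\gamma)$-separable distribution. It runs in time polynomial in $d,L,1/\varepsilon,1/\eta$. With probability at least $1-\eta$, it returns a classifier of $(\gamma/\alpha)$-error at most $\varepsilon$.

### 2.2 Methods of Convex Optimization

**Ellipsoid method.** We use two facts from [9].

- Suppose a convex body has an efficient approximate membership test and known inner and outer balls. Then an efficiently computable concave function can be maximized over it to error $2^{-t}$ in time polynomial in $t$ and the input size.
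- Suppose an unknown cube of side $r$ lies in $[-K,K]^N$. The ellipsoid method proposes rational points, each in polynomial time. At most $\operatorname{poly}(N,\log(K/r))$ successive proposals can be answered by a linear inequality that fails at the proposal and holds on the cube.

**Rounding quadratics.** Define the convex sets

$$\mathcal V=\operatorname{conv}\{vv^\top:\|v\|\le1\},\qquad \mathcal R=\{\rho\succeq0:\|(\rho_{11},\dots,\rho_{dd})\|_{q/2}\le1\}.$$

Then $0\in\mathcal V\subseteq\mathcal R$. For a linear functional $\phi$ on symmetric matrices, put $\lambda(\phi)=\max_{\rho\in\mathcal R}\phi(\rho)\ge0$. The next lemma is a version of the arcsine rounding used by Nesterov [18] and by Alon and Naor [1].

**Lemma 2** *Given $\phi$, one can efficiently compute, to any prescribed precision, a matrix $\sigma_\phi\in\mathcal V\cap\frac13\mathcal R$ with*

$$\phi(\sigma_\phi)\ge0.3\,\lambda(\phi)-0.02\,\lambda(-\phi).$$

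**Proof.** Let $\rho$ maximize $\phi$ on $\mathcal R$. Write $\rho_{ij}=t_it_jk_{ij}$, where $t_i=\sqrt{\rho_{ii}}$ and $k$ is positive semidefinite with unit diagonal. Set

$$(\sigma_\phi)_{ij}=t_it_j\,\tfrac2\pi\arcsin(k_{ij}/2).$$

Take $\xi\sim N(0,k)$, and let $v_i=t_i\,\mathbb E_\zeta\operatorname{sgn}(\xi_i+\zeta)$ with $\zeta\sim N(0,1)$. Then $\|v\|\le1$. The Gaussian arcsine identity gives $\mathbb E\,vv^\top=\sigma_\phi$, so $\sigma_\phi\in\mathcal V$.

The power series of $\frac2\pi\arcsin(s/2)-s/\pi$ has nonnegative coefficients that sum to $\frac13-\frac1\pi$. By the Schur product theorem,

$$\sigma_\phi=\tfrac1\pi\rho+\left(\tfrac13-\tfrac1\pi\right)\rho'\quad\text{for some }\rho'\in\mathcal R.$$

Both remaining claims follow. □

### 2.3 Planted Cliques in Hypergraphs

In the *null model*, each 5-element subset of $N$ vertices is an edge independently with probability $1/2$. In the *planted model*, we also choose a uniformly random set of $\lceil N^{0.49}\rceil$ vertices and insert all edges inside it.

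**Hypergraph planted clique conjecture.** *No family of polynomial-size circuits distinguishes these two models with error probability tending to zero.*

This is the nonuniform version of a conjecture widely used in tensor inference [3, 14, 21]. It is usually made for every clique size $N^{1/2-\Omega(1)}$.

## 3 New Bounds on Certifying Robustness

Before turning to learning, we examine one polynomial near one labeled point. We show that a quartic can be converted into a classifier whose safety is efficiently certifiable. We then show that a much weaker form of certification is conditionally impossible for quintics.

### 3.1 Upper Bound for Quartics via a Zero-Sum Game

Let $g$ have degree at most four. Call $g$ *normal at $(x,y)$* if

$$yg\ge1\text{ on }B_1(x),\qquad |g_4(v)|\le385\text{ for }\|v\|\le1.$$

Section 4 will show that we may assume the target is normal at every example. Expand

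$$yg(x+u)=a+\ell(u)+Q(u,u)+C(u,u,u)+T(u,u,u,u)$$

in symmetric multilinear forms, and put $A=400a$. We abbreviate $Q(u,u)$ to $Q(u)$, and likewise for $C$ and $T$. A matrix may replace a pair of arguments by linearity. For example, $C(vv^\top,w)=C(v,v,w)$.

**Lemma 3** *If $g$ is normal at $(x,y)$, then $a\ge1$. Moreover, for all $\sigma,\sigma'\in\mathcal V$ and $\|w\|\le1$, the following hold with slack at least $1$:*

$$-Q(\sigma)\le A, \tag{2}$$
$$|\ell(w)|\le3A+Q(w), \tag{3}$$
$$|C(\sigma,w)|\le12A+\tfrac43Q(\sigma)+2Q(w), \tag{4}$$
$$|T(\sigma,\sigma')|\le11A. \tag{5}$$

**Proof.** Clearly $a\ge1$, so $A'=A-1$ is at least $a+385$. It suffices to prove the inequalities with $A'$ in place of $A$. By averaging, we may take $\sigma$ and $\sigma'$ of the form $vv^\top$ with $\|v\|\le1$.

For $\|u\|\le1$, positivity at $x\pm u$ and at $x\pm u/2$ gives

$$|\ell(u)+C(u)|\le A'+Q(u),\qquad |4\ell(u)+C(u)|\le8A'+2Q(u).$$

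The first inequality implies (2). Taking linear combinations gives (3), and also $|C(u)|\le4A'+2Q(u)$. Apply this last bound to each term of

$$3C(v,v,w)=4C\left(\tfrac{w+v}2\right)+4C\left(\tfrac{w-v}2\right)-C(w).$$

By the parallelogram identity, $3|C(v,v,w)|\le36A'+4Q(v)+6Q(w)$, which is (4). Finally, (5) follows from (1). □

**The test.** Given any $g$ of degree at most four and any $(x,y)$, set $\sigma=\sigma_Q$. Accept if $a\ge1$ and all of the following hold:

- inequality (2) for the matrix $\sigma_{-Q}$;
- inequality (3) for a unit vector $w$ maximizing $\ell$;
- inequality (4) for $\sigma$ and a unit vector $w$ maximizing $C(\sigma,\cdot)$;
- inequality (5) for $\sigma$ and each of the two matrices $\sigma'=\sigma_{\pm T(\sigma,\cdot)}$.

**The classifier.** Let $\beta$ be the blossom of $g$, and put $\Phi(u,u')=\beta(u,u,u',u')$. This function is symmetric and has degree at most two in each argument.

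A *strategy* is a linear functional $X$ on the polynomials of degree at most two, with $X(1)=1$. Define $\Phi(X,X')$ by applying $X$ to the first argument and $X'$ to the second. Set $\tau=2^{-11}$ and $\delta=2^{-16}$. The strategies allowed at an input $z$ are

$$\mathcal X(z)=\left\{X:\ \|X(u-z)\|\le\delta,\quad X\big((u-z)(u-z)^\top\big)\in\tau\mathcal R\right\},$$

where $X$ acts entrywise. Define

$$\operatorname{val}_g(z)=\max_{X\in\mathcal X(z)}\ \min_{X'\in\mathcal X(z)}\Phi(X,X').$$

The inner problem is linear optimization over a convex body, and its value is concave in $X$. So we can estimate $\operatorname{val}_g(z)$ to within $1/4$ in polynomial time. Let $h_g(z)$ be the sign of this estimate.

**Theorem 4** *Let $g$ be a rational polynomial of degree at most four, let $(x,y)$ be a rational labeled point, and let $K\ge1$. The test can be run deterministically, in time polynomial in the input size and $\log K$, with these guarantees.*

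*(i) If it accepts, then $(x,y)$ is $\delta$-safe for $h_g$.*

*(ii) If it rejects, it returns a linear inequality that $g$ violates. Every polynomial that is normal at $(x,y)$ and has coefficients in $[-K,K]$ satisfies this inequality.*

**Proof.** We first assume exact arithmetic. Once its vectors and matrices are fixed, each tested condition consists of one or two linear inequalities in the coefficients of $g$. Thus (ii) follows from Lemma 3.

Suppose the test accepts. Write $\lambda=\lambda(Q)$ and $\lambda_-=\lambda(-Q)$. By (2) and Lemma 2, $0.3\lambda_--0.02\lambda\le A$. Applying Lemma 2 again,

$$Q(\sigma)-\lambda_-\ \ge\ 0.3\lambda-1.02\lambda_-\ \ge\ 0.232\lambda-3.4A. \tag{6}$$

The remaining checks imply that, for all $\|w\|\le1$ and $\rho\in\mathcal R$,

$$|\ell(w)|\le3A+\lambda,\qquad |C(\sigma,w)|\le4(3A+\lambda),\qquad |T(\sigma,\rho)|\le40A. \tag{7}$$

For the last bound, apply Lemma 2 to whichever of $\pm T(\sigma,\cdot)$ has the larger maximum on $\mathcal R$, and use $11/0.28<40$.

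Define a strategy $X$ by

$$X(u-x)=0,\qquad X\big((u-x)(u-x)^\top\big)=2\tau\sigma.$$

We show that this one strategy wins at every $z=x+e$ with $\|e\|\le\delta$. Its first moment about $z$ is $-e$. Its second moment about $z$ is $2\tau\sigma+ee^\top$, which lies in $(\frac23\tau+\delta^2)\mathcal R\subseteq\tau\mathcal R$. Hence $X\in\mathcal X(z)$.

Let $X'\in\mathcal X(z)$ have moments $b,\Sigma$ about $z$. Its moments about $x$ are

$$b'=b+e,\qquad \Sigma'=(\Sigma+b'b'^\top)-bb^\top.$$

Here $\|b'\|\le2\delta$, the matrix in parentheses lies in $2\tau\mathcal R$, and $bb^\top\in\delta^2\mathcal R$.

By uniqueness of the blossom,

$$\begin{aligned}y\Phi(x+u,x+u')={}&a+\tfrac12\big(\ell(u)+\ell(u')\big)+\tfrac16\big(Q(u)+4Q(u,u')+Q(u')\big)\\&+\tfrac12\big(C(u,u,u')+C(u,u',u')\big)+T(u,u,u',u').\end{aligned}$$

Therefore

$$y\Phi(X,X')=a+\tfrac\tau3Q(\sigma)+\tfrac16Q(\Sigma')+\tfrac12\ell(b')+\tau C(\sigma,b')+2\tau T(\sigma,\Sigma').$$

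We have $Q(\Sigma')\ge-2\tau\lambda_--\delta^2\lambda$. Combining this with (6), (7) and $\delta=\tau/32$ gives

$$\begin{aligned}y\Phi(X,X')&\ge a+\tfrac\tau3(0.232\lambda-3.4A)-\tfrac{\delta^2}6\lambda-\delta(1+8\tau)(3A+\lambda)-240\tau^2A\\&\ge a-2\tau A\ \ge\ 0.6.\end{aligned}$$

The second inequality drops the terms in $\lambda$, whose total coefficient is positive.

If $y=1$, the maximizing player can use $X$. If $y=-1$, the minimizing player can use $X$, since $\Phi$ is symmetric. In both cases $y\operatorname{val}_g(z)\ge0.6$, so $h_g(z)=y$.

For finite precision, compute all vectors and matrices to a sufficiently large polynomial number of bits. This changes each side of (2)–(5) by less than $10^{-3}$, both for $g$ and for all polynomials with coefficients in $[-K,K]$. It also changes the final estimate by less than $10^{-3}$. The slack in Lemma 3 preserves (ii), and the gap between $0.6$ and $1/4$ preserves (i). □

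Acceptance does not assert that $g$ has constant sign near $x$. The guarantee concerns $h_g$, which is how the test avoids quartic optimization.

### 3.2 Lower Bound for Quintics via Interpolation

For an integer $n$, put $d=2(n^5+5n)$. Let $\gamma$ be the largest power of two not exceeding $\frac1{10}(5n)^{1/q-1/2}$. In $\mathbb R^{5n}$, a vector of norm at most $\gamma$ has Euclidean length at most $1/10$.

An *instance* is a pair $(F,u)$, where $F$ is a 5-linear form on $(\mathbb R^n)^5$ and $u=(u^1,\dots,u^5)\in\mathbb R^{5n}$. All entries are multiples of $2^{-n}$ in $[-n,n]$. We write $F(u)$ for $F(u^1,\dots,u^5)$.

- An instance $(F,u)$ is *stable* if $F\ge1$ on $B_\gamma(u)$.
- Instances $(F,u)$ and $(-F,u')$ *clash* if $\|u-u'\|\le\gamma/d^{1/100}$.
- A *certifier* is a circuit that accepts every stable instance and never accepts both members of a clashing pair.

A certifier is allowed to accept unstable instances. It must only avoid endorsing opposite signs at two very close points.

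**Theorem 5** *If polynomial-size certifiers exist for all large $n$, then the hypergraph planted clique conjecture is false.*

**Proof.** Put $V=n^{0.51}$ and $\theta=\arcsin(n^{-0.06})$. Let $G$ be a 5-linear form with independent standard Gaussian entries. Call a quantity *negligible* if it is $\exp(-n^{\Omega(1)})$.

All real-valued pairs below are rounded to the nearest instance. Rounding commutes with negation almost surely, and it does not affect the estimates. The rounded outputs of our reduction can be sampled in polynomial time, up to negligible total variation distance.

*A distribution that is accepted.* Let $x^1,\dots,x^5$ be independent uniform Euclidean unit vectors. Let $\mathcal D_0$ be the law of

$$\big(G+V\,x^1\otimes\cdots\otimes x^5,\ x\big).$$

A union bound over five $1/10$-nets of the sphere shows that, with probability at least $1-e^{-n}$, we have $|G|\le12\sqrt n$ on all tuples of Euclidean unit vectors. On this event the displayed form is at least $0.9^5V-1.1^5\cdot12\sqrt n\ge2$ throughout $B_\gamma(x)$, for large $n$. So a certifier rejects $\mathcal D_0$ with negligible probability.

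*A distribution that is often rejected.* Choose five independent uniform orthonormal pairs $(x^i,w^i)$, and put

$$z^i=x^i\cos\theta+w^i\sin\theta.$$

Define a 5-linear form $S$ that depends only on the orthogonal projection of its $i$th argument onto the plane of $x^i,z^i$. It is determined by its values on the 32 tuples whose $i$th entry is $x^i$ or $z^i$. On a tuple with exactly $j$ entries of the second kind, give it the value

$$\cos^j\theta\quad\text{if }j\le2,\qquad\qquad-\cos^{5-j}\theta\quad\text{if }j\ge3.$$

Let $F=G+VS$, and let $\mathcal D_1$ be the law of $(F,x)$.

Exchanging $x$ and $z$ preserves their joint law and negates $S$. Since $G$ and $-G$ have the same law, $(-F,z)$ also has law $\mathcal D_1$.

Each $x^i-z^i$ has a uniform direction and Euclidean length at most $\theta$. With probability $1-o(1)$, all its coordinates are therefore at most $\theta\log n/\sqrt n$ in absolute value. In that case

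$$\|x-z\|=O(\gamma\, n^{-0.06}\log n)=o(\gamma/d^{1/100}),$$

so $(F,x)$ and $(-F,z)$ clash. A certifier rejects at least one of them. Hence it rejects $\mathcal D_1$ with probability at least $\frac12-o(1)$.

*The coefficients of $S$.* For $J\subseteq\{1,\dots,5\}$, let $S_J$ be the value of $S$ with $w^i$ in the positions $i\in J$ and $x^i$ elsewhere. Substitute $w^i=(z^i-x^i\cos\theta)/\sin\theta$ and expand. This gives numbers that depend only on $\theta$ and $|J|$, with

$$S_\emptyset=1,\qquad S_J=0\ \text{ for }|J|=1,2,\qquad |S_J|\le(2/\sin\theta)^{|J|}. \tag{8}$$

For integers $s_1,\dots,s_5\in[n^{0.48},n]$ and $J\ne\emptyset$, put

$$m_J=VS_J\prod_{i\in J}s_i^{-1/2}.$$

Only $|J|\ge3$ gives a nonzero value. Thus $|m_J|\le n^{0.51}(2n^{-0.18})^3=8n^{-0.03}$.

*From hypergraphs to instances.* Take five disjoint vertex sets $U_1,\dots,U_5$ of size $n$. A *guess* consists of vertices $o_i\in U_i$ and integers $s_i$ as above.

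Given a guess, we convert edges into Gaussians using the rejection-kernel technique of [4]. Let $\varphi_m$ be the density of $N(m,1)$. For each tuple $(j_1,\dots,j_5)\in\prod_iU_i$, let $J=\{i:j_i\ne o_i\}$, and independently generate the corresponding entry of a form as follows.

- If $J=\emptyset$, draw from $N(V,1)$.
- If $J\ne\emptyset$ and the edge is present, draw from the density proportional to $\varphi_{m_J}$ on $[-n^{0.01},n^{0.01}]$.
- If $J\ne\emptyset$ and the edge is absent, use $2\varphi_0-\varphi_{m_J}$ on the same interval. This function is positive there for large $n$.

For $J\ne\emptyset$, up to negligible total variation distance, a fair random edge produces $N(0,1)$ and a forced edge produces $N(m_J,1)$. Let $x^i$ be the coordinate vector of $o_i$. Finally, apply an independent uniform orthogonal change of coordinates in each of the five spaces.

In the null model, every guess produces $\mathcal D_0$, up to negligible error.

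In the planted model, condition on the clique. Suppose each $o_i$ belongs to it, and $s_i$ counts the other clique vertices in $U_i$. Let $w^i$ be the indicator vector of those other vertices, divided by $\sqrt{s_i}$. Before the change of coordinates, the prescribed Gaussian means are exactly the entries of $VS$. Since the law of $G$ is orthogonally invariant, this guess produces $\mathcal D_1$, up to negligible error.

*The distinguisher.* Given $N$ vertices, let $r=\lceil\log N\rceil$ and $n=\lfloor N/(5r)\rfloor$. Form $r$ disjoint groups of five vertex sets. Run the certifier on the instance generated by every guess in every group, and answer "planted" if it ever rejects.

There are at most $rn^{10}$ guesses, so the error in the null model tends to zero. In the planted model, with probability $1-o(1)$ every vertex set contains at least $n^{0.48}+1$ clique vertices. Condition on such a clique, and fix one correct guess in each group. The resulting $r$ instances are independent, and each is rejected with probability at least $\frac12-o(1)$. So this error also tends to zero. Fixing the random bits gives a polynomial-size circuit. □

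**Comment on tightness.** The change between degrees four and five has a one-dimensional explanation. Every univariate polynomial $\psi$ of degree at most four satisfies

$$\psi(1)-\psi(0)=\tfrac12\big(\psi'(0)+\psi'(1)\big)+\tfrac1{12}\big(\psi''(0)-\psi''(1)\big).$$

A sharp change in value must therefore show up in the gradient or Hessian at one of the endpoints, where it can be detected efficiently. The quintic $10t^3-15t^4+6t^5$ rises from $0$ to $1$ while all four of these derivatives vanish. The form $S$ is a multilinear version of this step.

## 4 Application in Robust Adversarial Learning

The statistical side of robust learning is well understood. Montasser, Hanneke and Srebro [17] showed that every VC class is robustly learnable, and recent work obtains sample complexity linear in the VC dimension [10, 15].

On the computational side, the ellipsoid method has been used for robust learning with a separation oracle that searches for adversarial examples [2, 16]. We keep this outer loop and substitute the test of Theorem 4. Training on noisy examples and then applying Gaussian smoothing [6] is an option in every degree, but it loses a factor of about $\sqrt d$.

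Earlier computational separations between ordinary and robust learning use specially constructed classification tasks [5, 7]. Goldwasser, Kim, Vaikuntanathan and Zamir [8] construct models with undetectable backdoors, which obstruct certification. Our lower bound shares their idea of a hidden vulnerability. Here the vulnerability must remain hidden even from a classifier that sees the attacked input.

We begin with the algorithm. Rescale so that $\gamma=2$, and let $R\ge1$ bound the norms of the examples. We may take $\log R=O(L+\log d)$.

**Lemma 6** *Suppose $\mu$ is $(4,2)$-separable, and let $D=\binom{d+4}4$. In coefficient space there is a cube of side $1/(D(R+1)^4)$, with coordinates bounded by $O(R^4)$, whose members are normal at every point of the support of $\mu$.*

**Proof.** Let $f$ be a separating polynomial. Put $s_j=\max_{\|v\|\le1}|f_j(v)|$ and $M=600(R+2)$. Choose $k\in\{0,\dots,4\}$ maximizing $M^ks_k$, and scale $f$ by a positive number so that $s_k=1$. Then $s_j\le M^{k-j}$ for every $j$. Choose $\|v\|\le1$ with $|f_k(v)|=1$.

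For $\|\xi\|\le R+2$, inequality (1) gives

$$|\partial_v^kf(\xi)|\ge k!-256\sum_{j>k}600^{k-j}\ge k!-\tfrac12.$$

By the mean value theorem for finite differences, every $u$ with $\|u\|\le R+1$ satisfies

$$\left|\sum_{l=0}^k(-1)^{k-l}\binom kl f(u+lv/4)\right|\ge4^{-k}\left(k!-\tfrac12\right)\ge\tfrac1{12}. \tag{9}$$

Now remove the alternating signs, and define

$$g(u)=24\sum_{l=0}^k\binom kl f(u+lv/4).$$

Let $(x,y)$ be an example and $u\in B_1(x)$. Every term in this sum has sign $y$, so (9) implies $yg(u)\ge2$. Also $g_4=24\cdot2^kf_4$ and $s_4\le1$, so $|g_4|\le384$ on the unit ball. By (1), the coefficients of $g$ are $O(M^4)$.

Changing each coefficient by at most $1/(D(R+1)^4)$ changes $g$ by at most $1$ on $B_{R+1}(0)$. It changes $g_4$ by at most $1$ on the unit ball. Every such perturbation is therefore normal at every example. □

**Theorem 7** *For $p\le4$ there is an efficient learner for degree $p$ with loss $2^{17}$.*

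**Proof.** Run the ellipsoid method in coefficient space, with the cube of Lemma 6 as its target. Let $H=\operatorname{poly}(d,L)$ exceed the maximum number of cuts.

For each proposal $g$, draw $\lceil\varepsilon^{-1}\ln(H/\eta)\rceil$ fresh examples and test each one. If the test rejects an example, Theorem 4(ii) supplies a valid cut. If it accepts them all, return $h_g$. This must happen within $H$ proposals.

Suppose the test rejects a given proposal on a set of examples of measure greater than $\varepsilon$. Then that proposal survives its fresh sample with probability at most $\eta/H$. So with probability at least $1-\eta$, the test accepts the final proposal on a set of measure at least $1-\varepsilon$. By Theorem 4(i), all these examples are safe for $h_g$ at radius $\delta=2^{-17}\gamma$. □

We turn to the lower bound. It would not suffice to train a learner on $\mathcal D_0$ and $\mathcal D_1$. Planted cliques leave inverse-polynomial statistical traces, which a learner could accumulate over many examples. We avoid this with a minimax argument in the style of the hard-core lemma [12].

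**Lemma 8** *Suppose there is an efficient learner for degree six with loss $d^{1/100}$, even just for $\varepsilon=0.4$ and $\eta=0.1$. Then polynomial-size certifiers exist for all large $n$.*

**Proof.** Use $d$ and $\gamma$ from Section 3.2, and put $\Lambda=(n(n+1))^5+1$. For an instance $I=(F,u)$ and a label $y$, define the block

$$[I]_y=(\Lambda yF,u)\in\mathbb R^{n^5+5n}.$$

An example will consist of two blocks. For $b\in\{1,2\}$, let $f_b$ evaluate the form stored in block $b$ at the vector stored in that block. This is a polynomial of degree six on $\mathbb R^d$. The encoding has two properties.

First, if block $b$ is $[I]_y$ with $I$ stable, then $yf_b>0$ within distance $\gamma$ of the example. The original form contributes at least $\Lambda$ at the perturbed vector. Perturbing the entries of the form changes this by at most $(n(n+1))^5$.

Second, if $I$ and $I'$ clash, then $[I]_y$ and $[I']_{-y}$ are within distance $\gamma/d^{1/100}$.

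Clock the learner and its classifier so that they halt in polynomial time on all inputs. Let $m$ bound the number of examples used. Let $s=\operatorname{poly}(n)$ bound the size of a circuit that encodes instances, runs the learner, and checks one prediction.

Consider the following finite game. One player chooses a Boolean circuit $E$ of size at most $s$ on instances. The other chooses a stable instance $I_0$ and a clashing pair $(I,I')$. The first player receives

$$E(I_0)-\tfrac12\big(E(I)+E(I')\big).$$

Let $\zeta$ be the value of this game. We claim that $\zeta\ge0.04/(m+1)$.

Take an optimal mixed strategy of the second player, symmetrized so that $I$ and $I'$ have the same law. Every circuit of size at most $s$ then satisfies

$$\mathbb E\,E(I_0)\le\mathbb E\,E(I)+\zeta. \tag{10}$$

Define a distribution $\mu_b$ as follows. Independently draw a uniform label $y$, a stable instance $I_0$, and a pair $(I,I')$, using the marginals of this strategy. Put $[I_0]_y$ in block $b$ and $[I]_y$ in the other block. By the first property, $\mu_b$ is $(6,\gamma)$-separable.

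Train the learner on $\mu_b$. Then attack a fresh example by replacing $[I]_y$ with $[I']_{-y}$. By the second property, the classifier errs with probability at most $0.1+0.9\cdot0.4=0.46$.

The inputs of this experiment contain $m+1$ independent instances with the law of $I$. Replace them one at a time by independent copies of $I_0$. With all other inputs and random bits fixed, the error indicator is a circuit of size at most $s$. By (10), each replacement increases the error probability by at most $\zeta$.

After all the replacements, the law of the training sample is the same for both values of $b$. For independent copies $I_1,I_2$ of $I_0$, the test point has the law of

$$\big([I_1]_y,\,[I_2]_{-y}\big),$$

with correct answer $y$ when $b=1$ and $-y$ when $b=2$. The two error probabilities therefore sum to $1$. Hence $1\le0.92+2(m+1)\zeta$, which proves the claim.

By the minimax theorem, some distribution on circuits has expected payoff at least $\zeta$ against every triple. There are only $2^{\operatorname{poly}(n)}$ instances. By Hoeffding's inequality and a union bound, some average $\bar E$ of polynomially many sampled circuits is within $\zeta/3$ of its expectation on every instance. Thus

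$$\bar E(I_0)>\tfrac12\big(\bar E(I)+\bar E(I')\big)$$

for every stable $I_0$ and every clashing pair. Hardwire the minimum $t$ of $\bar E$ over stable instances, and accept an instance exactly when $\bar E\ge t$. This circuit is a certifier. □

**Theorem 9** *Under the hypergraph planted clique conjecture, no degree $p\ge6$ has an efficient learner with loss $d^{1/100}$, even for $\varepsilon=0.4$ and $\eta=0.1$.*

**Proof.** A learner for degree $p\ge6$ is also a learner for degree six. Apply Lemma 8 and Theorem 5. □

Theorems 7 and 9 together prove Theorem 1.

## 5 Conclusion & Discussion

Up to degree four, a constant fraction of the robustness radius can be learned in polynomial time, with no test of membership in the inflated decision boundary. From degree six onward, the hypergraph planted clique conjecture forces every efficient learner to lose a power of the dimension. Both results concern noiseless examples and improper learning. We have not optimized the constants $2^{17}$ and $1/100$.

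**Degree five.** Theorem 5 conditionally rules out certifiers for quintics, but it does not rule out learning them. Lemma 8 spends one extra degree to let each example carry its own quintic. For a target of degree five, all examples share the same highest-degree part, and a learner might exploit this.

**Bounded data.** Our hard distributions depend on the learner, and their radius exceeds $\gamma$ by a polynomial factor in $d$. It remains open whether hardness persists when this ratio is constant. It would also be valuable to base the lower bound on planted cliques in ordinary graphs, or on one-way functions.
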